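# An Activation Dichotomy for Mean-Field Langevin Training of Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field Langevin dynamics for two-layer ReLU networks were recently shown to converge at a rate polynomial in the temperature $\tau$. We prove that this worst-case behavior characterizes the activation. We consider square loss, quadratic weight decay, fixed input dimension, and a bounded, compactly supported input density. The activation is Lipschitz and non-affine, and its derivative has limits at $0^\pm$ and $\pm\infty$.

For leaky ReLUs, energy-dissipating trajectories from Gaussian initialization solve every problem of size $K$ to accuracy $1/K$ in time polynomial in $K$. For every other such activation, if the input density is bounded below on a large enough ball, some problem of size $K$ requires time $\exp(K^c)$. This holds for all nonincreasing temperature schedules that start below a fixed multiple of the weight decay, including schedules tuned to the problem and the horizon. These hard problems have targets and weight decay of order $K$.

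For the same activations and inputs, and any fixed weight decay, we also construct targets whose Polyak–Łojasiewicz constant is at most $e^{-c/\tau}$, and on which no positive schedule converges at rate $o(1/\log t)$. For GELU, SiLU, softplus, and bounded activations in our class, we prove a matching bound $e^{-C/\tau}$.

## 1 Introduction

Mean-field Langevin dynamics (MFLD) describe noisy gradient training of a two-layer network at infinite width (Mei et al., 2018). For bounded smooth neurons, the free energy converges exponentially fast, but the guaranteed rate is exponentially small in $1/\tau$ (Nitanda et al., 2022; Chizat, 2022). Accurate training needs a low temperature, so these results give exponential training times.

Anonymous (2026) recently proved that for jointly trained ReLU networks in fixed dimension, the rate is polynomial in $\tau$. The proof uses the exact homogeneity of ReLU. It does not show that other activations are slower, and many of them, such as GELU and softplus, differ from ReLU essentially only near the origin. Even if they were slower at constant temperature, a good cooling schedule might remove the difference. This leads to the following question:

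*For which activations is Langevin training a polynomial-time method?*

We answer it for cooling schedules with bounded initial temperature, within a class of Lipschitz activations that contains the standard choices. The worst-case time is polynomial for leaky ReLUs and at least stretched-exponential for every other activation in the class (Theorem 1). Even adding a nonzero constant to ReLU destroys the polynomial bound.

The hard problems in that theorem have strong weight decay, so we also treat arbitrary fixed weight decay. Theorem 2 determines the order of the exponential temperature dependence for the common smooth activations: smoothing ReLU at scale $\ell$ costs a factor $\exp(\Theta(\ell^2/\tau))$ in the worst case, up to powers of $\tau$. Theorem 3 rules out the rate $o(1/\log t)$ on suitable targets, for all initializations and all positive schedules.

The proof has two main parts. A duality argument shows that any failure of homogeneity produces a trap that is almost optimal but lies behind a fixed barrier. A stability estimate then shows that a small time-dependent drift changes the equilibrium of a diffusion by an amount that is only logarithmic in time, however slowly the diffusion mixes. Appendix A discusses related work.

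## 2 Mean-field preliminaries and the cooling obstruction

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the norm of $L^2(P)$, and $M_2(\mu)=\int|\theta|^2d\mu$. The constants $c,C>0$ may change from line to line.

### 2.1 The network model

Let $P$ be the law of the input $X\in\mathbb R^d$, let $m$ be the regression function, and put $\bar x=(x,1)$. A neuron has parameters $\theta=(a,v)\in\mathbb R^p$, where $v=(w,b)$ and $p=d+2$. For an activation $\sigma$, set

$$\Phi(\theta,x)=a\,\sigma(v\cdot\bar x),\qquad f_\mu=\int\Phi(\theta,\cdot)\,d\mu(\theta).$$

The training objective and the free energy are

$$\mathcal E(\mu)=\tfrac12\|f_\mu-m\|^2+\tfrac\lambda2M_2(\mu),\qquad \mathcal F_\tau(\mu)=\mathcal E(\mu)+\tau\int\log\frac{d\mu}{d\theta}\,d\mu+\frac{\tau p}2\log\frac{2\pi\tau}\lambda .$$

Both are nonnegative. We write $\mathcal E_*=\inf\mathcal E$.

### 2.2 Dynamics and dissipation

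Let $q_\mu=f_\mu-m$. For $q\in L^2(P)$, define

$$H_q(v)=\mathbb E[q(X)\sigma(v\cdot\bar X)],\qquad \Psi_q(\theta)=aH_q(v),\qquad U_q=\tfrac\lambda2|\theta|^2+\Psi_q .$$

Gradients are computed with a fixed bounded Borel version of $\sigma'$. Under the assumptions of Section 3,

$$\|\Phi(\theta,\cdot)\|_\infty\le C(1+|\theta|^2),\qquad |\nabla\Psi_q(\theta)|\le C\|q\|(1+|\theta|).\tag{2.1}$$

A *schedule* is a Borel function $\tau(t)>0$ that is locally bounded above and away from zero. A *trajectory* is a weak solution, with locally bounded second moment, of

$$d\theta_t=-\nabla U_{q_{\mu_t}}(\theta_t)\,dt+\sqrt{2\tau(t)}\,dB_t,\qquad \mu_t=\mathrm{Law}(\theta_t).\tag{2.2}$$

At constant temperature, write $d\mu=h^2e^{-U_{q_\mu}/\tau}d\theta$ with $h\ge0$. The dissipation is

$$\mathcal D(\mu)=4\tau^2\int|\nabla h|^2e^{-U_{q_\mu}/\tau}d\theta,$$

with value $+\infty$ if $h\notin H^1_{\rm loc}$. The Polyak–Łojasiewicz (PŁ) constant $\kappa_{F_0}(\tau)$ is the largest $\kappa$ such that $\mathcal D\ge\kappa(\mathcal F_\tau-\inf\mathcal F_\tau)$ on $\{\mathcal F_\tau\le F_0\}$.

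A trajectory is *energy-dissipating* if $\mathcal F_\tau(\mu_t)+\int_s^t\mathcal D(\mu_r)dr\le\mathcal F_\tau(\mu_s)$ for all $s\le t$. If it starts in the above sublevel, its free-energy gap is at most $F_0e^{-\kappa_{F_0}t}$. Anonymous (2026, Appendix C) constructs such trajectories using only Lipschitz continuity and homogeneity of the activation. We do not revisit existence. Our lower bounds hold for every trajectory.

### 2.3 Why a barrier is not enough

Suppose a spurious well lies at height $\varepsilon$ above the optimum, behind a barrier $h$. Heuristically, running for time $T$ at temperature $h/\log T$ leaves a fraction $T^{-\varepsilon/h}$ of the neurons in that well, and a final quench removes the thermal noise. A fixed barrier is therefore compatible with polynomial time.

A lower bound against cooling needs wells with $\varepsilon\to0$ and $h$ fixed. Neurons may then cross the barrier many times, under a drift that changes with $\mu_t$. Gronwall and Girsanov estimates for the effect of this drift lose at least a power of $T$, which is too much when $T$ is exponentially large.

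## 3 Standing assumptions and main results

### 3.1 Activation and data assumptions

**Assumption 1.** *The activation $\sigma$ is Lipschitz and not affine. Its derivative has limits at $0^-$, $0^+$, $-\infty$, and $+\infty$.*

Examples include ReLU, ReLU6, ELU, GELU, SiLU, softplus, sigmoid, and tanh. We call $\sigma$ a *leaky ReLU* if it is positively homogeneous, that is, if $\sigma(z)=\alpha z+kz_+$ with $\alpha\in\mathbb R$ and $k\ne0$.

**Assumption 2.** *The input law has a bounded, compactly supported density $\varrho$, and $m$ is bounded.*

Assumptions 1 and 2 hold throughout. The lower bounds also need the following condition, with the radius $R_\sigma$ constructed in Proposition 1.

**Assumption 3.** *The density $\varrho$ is bounded below on the centered ball of radius $R_\sigma$.*

### 3.2 Main results

A problem $(m,\lambda)$ has *size* $K$ if $\|m\|_\infty$, $\lambda$, and $1/\lambda$ are all at most $K$.

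**Theorem 1 (Activation dichotomy).** *Fix $\sigma,d,P$ and $A,s_0>0$, and let $\mu_0=\mathcal N(0,s_0^2I)$. There are $c,C>0$ such that the following hold for all large $K$.*

*(a) Let $\sigma$ be a leaky ReLU. For every problem of size $K$, there is a constant temperature $\tau\le A\lambda$ at which every energy-dissipating trajectory satisfies*

$$\mathcal E(\mu_t)-\mathcal E_*\le1/K\qquad\text{for all }t\ge K^C .$$

*(b) Suppose $\sigma$ is not a leaky ReLU and Assumption 3 holds. There is a problem of size $K$ such that, for every nonincreasing schedule with $\tau(0)\le A\lambda$, every trajectory satisfies*

$$\mathcal E(\mu_t)-\mathcal E_*\ge1\qquad\text{for all }0\le t\le\exp(K^c).$$

The schedule in (b) may depend on the problem and on the horizon. Since $A$ is arbitrary, it may start far above the barrier. The hard problem has $\lambda\asymp K$, whereas the next two theorems allow any $\lambda>0$.

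Let $\sigma_\infty(z)=\lim_{s\to\infty}\sigma(sz)/s$, and define $H_q^\infty$ and $U_q^\infty$ using this activation. The *homogeneity defect* is

$$\Xi(\sigma)=\sup\big\{|H_q(v)^2-H^\infty_q(v)^2|:\ v\in\mathbb R^{d+1},\ \|q\|_\infty\le1\big\}.$$

It vanishes for leaky ReLUs. It is finite for GELU, SiLU, softplus, and bounded activations (Appendix D.1).

**Theorem 2 (Temperature dependence of the PŁ constant).** *Use the activation $\sigma_\ell(z)=\ell\,\sigma(z/\ell)$, where $0<\ell\le1$.*

*(a) Suppose $\Xi(\sigma)<\infty$. Let $S\ge2$ bound $\tau,1/\tau,\lambda,1/\lambda,\|m\|_\infty$, and $F_0$. With $C=C(\sigma,d,P)$ and $Q=\|m\|_\infty+C(1+(F_0+\tau)/\lambda)$,*

$$\kappa_{F_0}(\tau)\ge S^{-C}\exp\Big(-\frac{CQ^2\,\Xi(\sigma)\,\ell^2}{\lambda\tau}\Big).$$

*(b) Suppose $\sigma$ is not a leaky ReLU and Assumption 3 holds. For every $\lambda>0$, there are $c,\tau_0,F_0>0$ and uniformly bounded targets $m_\ell$ such that*

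$$\kappa_{F_0}(\tau)\le\exp(-c\ell^2/\tau)\qquad\text{for }0<\tau\le\tau_0\ell^2 .$$

For GELU, SiLU, and softplus, $\sigma_\ell$ is ReLU smoothed at scale $\ell$. Under Assumption 3, the worst-case PŁ constant therefore remains polynomial in $\tau$ exactly when $\ell^2=O(\tau\log(1/\tau))$.

**Theorem 3 (Arbitrary schedules and initializations).** *Suppose $\sigma$ is not a leaky ReLU and Assumption 3 holds. For every $\lambda>0$, there are a bounded target and $c>0$ such that every trajectory, for any schedule and any initial law, satisfies*

$$\limsup_{t\to\infty}\ (\log t)\,\big(\mathcal E(\mu_t)-\mathcal E_*\big)\ge c .$$

Section 4 proves Theorem 1(b). Appendix D proves Theorems 2(a) and 1(a), and Appendix E proves Theorems 2(b) and 3.

## 4 Proof of the cooling lower bound

### 4.1 Non-homogeneous activations have almost optimal traps

**Proposition 1.** *Suppose $\sigma$ is not a leaky ReLU. There is a radius $R_\sigma$ such that, under Assumption 3, the following holds for some $c,C,r_0,\varepsilon_0>0$. For each $\varepsilon\in(0,\varepsilon_0]$, there are a function $q$ with $\|q\|_\infty\le C$ and a point $\theta^\circ$ with $|\theta^\circ|\le C$ for which $V=\frac12|\theta|^2+\Psi_q$ satisfies:*

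- *(T1) $\theta\cdot\nabla V(\theta)\ge c|\theta|^2-C$ for all $\theta$.*
- *(T2) $(\theta-\theta^\circ)\cdot\nabla V(\theta)\ge c|\theta-\theta^\circ|^2$ for $|\theta-\theta^\circ|\le r_0$.*
- *(T3) $V(\theta^\circ)=\min V+\varepsilon$.*
- *(T4) $V$ is smooth near its minimizers.*

Integration along rays then gives $V\ge c|\theta|^2-C$ everywhere, and $V\ge V(\theta^\circ)+c|\theta-\theta^\circ|^2$ on $B(\theta^\circ,r_0)$.

*Proof.* We take $q=-\psi/\varrho$, where $\psi$ is smooth and compactly supported, and choose $R_\sigma$ so that the ball contains its support. Then

$$V=\tfrac12|\theta|^2-a\int\psi(x)\sigma(v\cdot\bar x)\,dx .$$

If the distribution $\sigma''$ is supported in $\{0\}$, then $\sigma$ is a leaky ReLU plus a nonzero constant. Appendix B treats that case, and we now exclude it.

**Step 1. A neuron of intermediate size beats both limiting scales.** Put

$$k_0=\sigma'(0^+)-\sigma'(0^-),\qquad k_\infty=\sigma'(+\infty)-\sigma'(-\infty),\qquad k=\max(|k_0|,|k_\infty|).$$

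There is $g\in C_c^\infty(\mathbb R)$ with

$$|g(t)|\le\sqrt{1+t^2},\qquad\int g''\sigma>k.\tag{4.1}$$

Otherwise, $\sigma''$ would be a measure satisfying $\int\sqrt{1+t^2}\,|\sigma''|(dt)\le k\le|\sigma''|(\mathbb R)$. This would force its support into $\{0\}$.

Write $x=(x_1,x')$ and let $\psi_0(x)=g''(x_1)\phi_\delta(x')$, where $\phi_\delta$ is a smooth probability density supported in $\{|x'|\le\delta\}$. Omit this factor when $d=1$. The function $\psi_0$ is orthogonal to affine functions, and

$$\int g''(t)(w_1t+b)_+\,dt=|w_1|\,g(-b/w_1),\tag{4.2}$$

where the right side is zero if $w_1=0$. Hence $|\int\psi_0(x)(v\cdot\bar x)_+dx|\le(1+\delta)|v|$.

Let $G=\sup_{v\ne0}|\int\psi_0\,\sigma(v\cdot\bar x)dx|/|v|$, which is finite. Testing at $w=e_1$, $b=0$ and using (4.1), we can fix $\delta$ so that $\vartheta:=(1+\delta)k/G<1$.

**Step 2. The origin remains stable after it stops being optimal.** Fix $s_1>1$ with $s_1\vartheta<1$, and take $\psi=s\psi_0/G$ for $s\in[1,s_1]$. With $z=v\cdot\bar x$,

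$$\theta\cdot\nabla V=|\theta|^2-a\int\psi\,[\sigma(z)+z\sigma'(z)]\,dx .$$

Up to affine functions, the bracket equals $2k_0z_++o(|z|)$ as $z\to0$, and $2k_\infty z_++o(|z|)$ as $|z|\to\infty$. Therefore

$$\theta\cdot\nabla V\ge(1-s_1\vartheta-o(1))|\theta|^2$$

both as $\theta\to0$ and as $|\theta|\to\infty$, uniformly in $s$. This proves (T1), and (T2) with $\theta^\circ=0$.

By the definition of $G$, we have $\min V=0$ at $s=1$ and $\min V<0$ for $s>1$. The minimum is continuous in $s$, so a suitable $s$ gives (T3).

Finally, $V\ge0$ on $\{w=0\}$, so every minimizer has some $w_j\ne0$. Changing the integration variable from $x_j$ to $z$ shows that $V$ is smooth there. ∎

### 4.2 Stability over exponentially long times

The next estimate does not involve the mixing time.

**Lemma 1.** *Let $\Lambda\ge\Lambda_0(p)$, and let $W$ be a $\Lambda$-Lipschitz function on a flat $p$-dimensional torus with side length in $[1,\Lambda]$. Let $\pi\propto e^{-W}$ be its Gibbs law and $L=\Delta-\nabla W\cdot\nabla$. For $T>0$, put $\mathcal A=\Lambda^{C_p}\log(2+T)$.*

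*Let $b^1,b^2$ be time-dependent Borel vector fields with $\|b^i\|_\infty\le1/(2\mathcal A)$. Let $\nu_t^i$ be the law of the diffusion with generator $L+b^i_t\cdot\nabla$ started from $\pi$. Then*

$$\|\nu^1_t-\nu^2_t\|_{L^1}\le4\mathcal A\,\|b^1-b^2\|_\infty\qquad(0\le t\le T).$$

Appendix C gives the proof. We also need an elementary confinement bound.

**Lemma 2.** *Let $x_t=x_0+\int_0^tb(s,x_s)ds+Z_t$, with $Z$ continuous and $Z_0=0$. Suppose that*

$$x\cdot b\le-c|x|^2+\eta,\qquad |b|\le C(1+|x|)\qquad\text{for }|x|<R\le\infty,$$

*and that $|Z_t-Z_n|\le\eta$ whenever $n\in\mathbb N_0$ and $n\le t\le\min(n+1,T)$. Then*

$$|x_t|\le|x_0|+C'(\eta+\sqrt\eta)\qquad(0\le t\le T),$$

*provided the right side is less than $R$. The constant $C'$ depends only on $c$ and $C$.*

*Proof.* On $[n,n+1]$, set $y_t=x_t-(Z_t-Z_n)$. Until $|x_t|$ reaches $R$, we have $(|y|^2)'\le-\frac c2|y|^2+C(\eta+\eta^2)$. Thus $|x_t|\le e^{-c(t-n)/4}|x_n|+C(\eta+\sqrt\eta)$. Summing the geometric series gives the bound, and shows that $R$ is not reached. ∎

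For $Z_t=\int_0^t\sqrt{2\tau}\,dB$, the condition on $Z$ fails on a given unit interval $I$ with probability at most

$$C\exp\Big(-c\eta^2\Big/\int_I\tau\Big).\tag{4.3}$$

### 4.3 Cooling cannot empty the trap

**Proposition 2.** *Fix $A,s_0$, and the constants in Proposition 1. There are $c_1\in(0,1]$ and $C_1$ such that the following holds for small $\varepsilon$. Let $V$ be as in Proposition 1, and let*

$$d\theta_t=-\big(\nabla V+e_t\big)(\theta_t)\,dt+\sqrt{2\tau(t)}\,dB_t,\qquad\theta_0\sim\mathcal N(0,s_0^2I).$$

*Suppose that $\tau\le A$ is a nonincreasing schedule and that $e$ is a deterministic Borel field with $|e_t(\theta)|\le\varepsilon^{C_1}(1+|\theta|)$. Then*

$$\mathbb P\big(\theta_t\in B(\theta^\circ,r_0)\big)\ge\varepsilon^{C_1}\qquad\text{for }0\le t\le T:=e^{c_1/\varepsilon}.$$

*Proof.* The constants $C$ below do not depend on $C_1\ge1$. Let $t_1=\min(T,\inf\{t:\tau(t)<\varepsilon\})$. We first show that

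$$\mathbb P\big(\theta_t\in B(\theta^\circ,r_0/2)\big)\ge\varepsilon^{C}\qquad(0\le t\le t_1).\tag{4.4}$$

This is immediate if $t_1=0$.

**Step 1. Reduction to a torus.** Apply (T1), Lemma 2, and (4.3) with $\eta=1/\varepsilon$. Outside an event of probability $e^{-c/\varepsilon^2}$, the process stays in a ball of radius $C/\varepsilon$ until time $T$.

Set $\widetilde V=\min(V-\min V,\,C'/\varepsilon^2)$, with $C'$ large enough that the truncation is inactive on this ball. Set $e=0$ outside the ball. The function $\widetilde V$ is constant near the boundary of a cube of side $O(1/\varepsilon)$, which we regard as a torus. On this cube,

$$\widetilde V\ge\max(0,\,c|\theta|^2-C),\qquad|\nabla\widetilde V|\le C/\varepsilon,\qquad|e|\le C\varepsilon^{C_1-1}.$$

By weak uniqueness for bounded drifts, the original process and the torus process agree in law until they leave the ball. It therefore suffices to prove (4.4) on the torus.

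After the time change $ds=\tau\,dt$, the generator is

$$\Delta-\beta_s(\nabla\widetilde V+e_s)\cdot\nabla .$$

Here $\beta=1/\tau$ is nondecreasing with values in $[1/A,1/\varepsilon]$, and we take it right-continuous. The new time interval has length at most $Ae^{1/\varepsilon}$.

**Step 2. Domination when $e=0$.** Without the perturbation, the unnormalized measure $e^{-\beta_s\widetilde V}d\theta$ evolves by any later time $s'$ into a measure that dominates $e^{-\beta_{s'}\widetilde V}d\theta$. For a step function $\beta$, this holds because each Gibbs weight is invariant during its step, and the weights decrease pointwise since $\widetilde V\ge0$. The general case follows by approximation and Girsanov's theorem.

**Step 3. Domination in the presence of $e$.** Take $\Lambda=\varepsilon^{-3}$ and horizon $Ae^{1/\varepsilon}$ in Lemma 1, so that $\mathcal A\le\varepsilon^{-C}$. Split time into at most $\varepsilon^{-C}$ stages, on each of which $\beta$ varies by at most $\varepsilon^2/\mathcal A$. On a stage with initial value $\beta_j$, use

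$$W=\beta_j\widetilde V,\qquad b^1_s=-(\beta_s-\beta_j)\nabla\widetilde V,\qquad b_s^2=b_s^1-\beta_se_s .$$

For large $C_1$ and small $\varepsilon$, both fields satisfy the hypothesis of Lemma 1. Since $\int e^{-\beta_j\widetilde V}\le C$, the perturbed and unperturbed evolutions of $e^{-\beta_j\widetilde V}d\theta$ differ in $L^1$ by at most $C\mathcal A\varepsilon^{C_1-2}$ throughout the stage.

Choose $\rho^2=C\log(1/\varepsilon)$ so that the integral of $e^{-\widetilde V/A}$ over $\{|\theta|>\rho\}$ is at most $\varepsilon^{p+1}$. On $\{|\theta|\le\rho\}$, the initial density is at least some $c_0\ge\varepsilon^C$. Thus the initial law dominates $c_0e^{-\beta_0\widetilde V}d\theta$ up to an error of mass $c_0\varepsilon^{p+1}$.

Markov evolution preserves both order and mass, so the errors add over the stages. By Step 2, the law at every time up to $t_1$ dominates $c_0e^{-\widetilde V/\varepsilon}d\theta$ up to an error of mass

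$$c_0\big(\varepsilon^{p+1}+\varepsilon^{C_1-C}\big).$$

By (T3), $\widetilde V\le C\varepsilon$ on $B(\theta^\circ,\varepsilon)$. The integral of $e^{-\widetilde V/\varepsilon}$ over this ball is therefore at least $c\varepsilon^p$. Taking $C_1\ge C+p+1$ proves (4.4).

**Step 4. The trap is frozen after $t_1$.** Return to the original process. By (T2) and Lemma 2, there is a fixed $\eta_0>0$ with the following property. A path that starts in $B(\theta^\circ,r_0/2)$ stays in $B(\theta^\circ,r_0)$ as long as its noise satisfies the condition of Lemma 2 with $\eta_0$.

On $(t_1,T]$ we have $\tau\le\varepsilon$. By (4.3), the condition holds until $T$ with probability at least $1-CTe^{-c/\varepsilon}\ge\frac12$, provided $c_1$ is small. This event is independent of $\theta_{t_1}$. Combining it with (4.4) and increasing $C_1$ completes the proof. ∎

### 4.4 Proof of Theorem 1(b)

Let $\lambda=K/C$ and $\varepsilon=\lambda^{-1/(C_1+2)}$. Take $q$ and $V$ from Proposition 1 and set $m=-\lambda q$. For a suitable $C$, this problem has size $K$. Moreover,

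$$U_{q_\mu}=\lambda V+\Psi_{f_\mu},\qquad\mathcal E(\mu)=\tfrac12\|m\|^2+\lambda\int V\,d\mu+\tfrac12\|f_\mu\|^2 .$$

In the time variable $\lambda t$, equation (2.2) has the form in Proposition 2, with temperature $\tau/\lambda\le A$ and $e_t=\lambda^{-1}\nabla\Psi_{f_{\mu_t}}$. Itô's formula, (T1), and (2.1) give

$$M_2'\le-cM_2+C+C\lambda^{-1}(1+M_2)^2 .$$

For large $\lambda$, it follows that $M_2\le C$ at all times. Hence $|e_t|\le C\lambda^{-1}(1+|\theta|)\le\varepsilon^{C_1}(1+|\theta|)$.

Now compare $\mu_t$ with a point mass at a minimizer of $V$. Since $V\ge\min V+\varepsilon$ on $B(\theta^\circ,r_0)$, Proposition 2 yields

$$\mathcal E(\mu_t)-\mathcal E_*\ge\lambda\int(V-\min V)\,d\mu_t-C\ge\lambda\varepsilon^{C_1+1}-C=\varepsilon^{-1}-C\ge1 .$$

In the original time variable, this holds for $t\le\lambda^{-1}e^{c_1/\varepsilon}$. That bound exceeds $\exp(K^c)$ for some $c>0$ and all large $K$. ∎

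## 5 Concluding remarks

Within Assumption 1, exact homogeneity is necessary and sufficient for the worst-case polynomial temperature dependence found by Anonymous (2026). Cooling does not restore polynomial time for the other activations. In particular, replacing ReLU by a smooth approximation changes the worst-case complexity of the dynamics.

The results concern infinite width and worst-case targets. Theorem 1(b) does not cover reheating or fixed weak weight decay. Theorem 3 covers both, but it bounds the error only along an unbounded sequence of times. We do not know whether the conclusion of Theorem 1(b) holds in that generality.

## A Related work

**Mean-field Langevin dynamics.** The closest work is Anonymous (2026), which proves the polynomial PŁ inequality for ReLU. Appendix D follows its division into two regimes, its tube construction, and its radial rescaling. Our addition there is a shear that transfers the estimates to other activations. Chizat (2022) obtains the annealing rate $O(\log\log t/\log t)$ for smooth objectives, which may be compared with Theorem 3. Wang & Chizat (2026) relate the local rate of MFLD to a Poincaré constant. Tsipory et al. (2026) obtain temperature-independent decay to a loss floor under standard and NTK parameterizations.

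**The role of the activation.** Wei et al. (2019) prove polynomial convergence for two-homogeneous networks when neurons are continually reinitialized. Petit et al. (2026) extend conditional global convergence of noiseless training beyond homogeneous activations. Doron-Arad & Mossel (2026) separate ReLU from polynomial activations by bit complexity in deep networks. We know of no earlier classification of activations by Langevin convergence time.

**Annealing and techniques.** Logarithmic cooling thresholds for a fixed landscape are classical (Hajek, 1988; Holley et al., 1989), and Theorem 3 adapts their trapping argument. Catoni (1992) studies finite horizons. Huse & Fisher (1986) identify nearly degenerate wells as the cause of slow relaxation under cooling. The weight $\sqrt{1+t^2}$ in (4.1) appears in the representation cost of Boursier & Flammarion (2023). Lemma 1 was suggested by discrete perturbation bounds of O'Cinneide (1993) and Braverman et al. (2014). Its proof uses the test-function method of Boccardo & Gallouët (1989).

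## B Proposition 1 for shifted leaky ReLUs

Let $\sigma(z)=\sigma(0)+\alpha z+kz_+$ with $k\sigma(0)\ne0$, and first take $d=1$. Choose a nonnegative $\zeta\in C_c^\infty(-1,1)$ whose unique maximum $\zeta(0)=1$ is nondegenerate. Choose $\chi\in C_c^\infty(\mathbb R)$ with $\sigma(0)\int\chi=1$. For $s\in[\frac14,\frac34]$ and $\iota>0$, put

$$g_s(t)=\sqrt{1+t^2}\,\big(\tfrac12\zeta(t)+s\zeta(t-3)\big),\qquad\psi_s=g_s''/k+\iota\chi .$$

Write $v=\rho u$ with $|u|=1$, and let $t=-b/w$. By (4.2),

$$V_s=\tfrac12(a^2+\rho^2)-a\big(\rho\,\eta_s(u)+\iota\big),\qquad\eta_s(u)=\tfrac12\zeta(t)+s\zeta(t-3)+\iota\tilde\eta(u).$$

Here $\tilde\eta$ is continuous and is smooth where $w\ne0$. The $\zeta$ terms are zero when $w=0$.

Fix $\iota$ small enough that the following hold.

- We have $|\eta_s|\le\frac45$, and every global maximizer of $\eta_s$ has $t\in(-1,4)$.
- The function $\eta_s$ has nondegenerate local maxima $u^\pm$ near $(\pm1,0)$, and it does not depend on $s$ near them.
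- The set $\{u^+,u^-\}$ contains all global maximizers when $s=\frac14$, and none when $s=\frac34$.

The bound on $\eta_s$ gives (T1). For fixed $u$, the minimum of $V_s$ over $a\in\mathbb R$ and $\rho\ge0$ is

$$-\frac{\iota^2}{2(1-\eta_s(u)_+^2)} .$$

When $\eta_s(u)>0$, it is attained nondegenerately at $a=\iota/(1-\eta_s^2)$ and $\rho=\eta_sa>0$. Thus $u^\pm$ give nondegenerate local minimizers $\theta^\pm$ of $V_s$.

Let $\theta^\circ$ be one of these with the lower value. It satisfies (T2). The gap $V_s(\theta^\circ)-\min V_s$ is continuous in $s$, zero at $s=\frac14$, and positive at $s=\frac34$. This gives (T3). All minimizers have $w\ne0$, which gives (T4).

For $d>1$, multiply $\psi_s(x_1)$ by $\phi_\delta(x')$. This averages the one-dimensional interaction over the biases $b+w'\cdot x'$. Its homogeneous part is at most $\frac45(1+\delta)|a||v|$, so (T1) persists. As $\delta\to0$, the potential converges to $V_s+\frac12|w'|^2$ locally uniformly, and in $C^2$ near $\theta^\pm$. The convergence is uniform in $s$, and the potential still does not depend on $s$ near $\theta^\pm$. For small $\delta$, the preceding paragraph therefore applies to the two perturbed local minimizers. ∎

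## C Proof of Lemma 1

Norms in this appendix are taken with respect to $\pi$, and constants depend only on $p$. Let $P_t=e^{tL}$ and $r=1+\Lambda^{-3}$.

### C.1 Two gradient inequalities

For $u$ in the $L^2$ domain of $L$, we claim that

$$\|\nabla u\|_r^2\le(r-1)^{-1}\|u\|_r\|Lu\|_r,\qquad\|\nabla u\|_r\le\Lambda^C\|Lu\|_1.\tag{C.1}$$

Both follow from the identity $\int\varphi'(u)|\nabla u|^2d\pi=-\int\varphi(u)Lu\,d\pi$.

For the first, take $\varphi(z)=z(z^2+\eta)^{(r-2)/2}$, so that $\varphi'\ge(r-1)(z^2+\eta)^{(r-2)/2}$. Hölder's inequality gives

$$(r-1)\|\nabla u\|_r^2\le\|(u^2+\eta)^{1/2}\|_r^{2-r}\,\|u\|_r^{r-1}\|Lu\|_r .$$

Now let $\eta\downarrow0$.

For the second, partition the torus into at most $(2\Lambda^2)^p$ cubes $Q$ of side between $1/(2\Lambda)$ and $1/\Lambda$. The density of $\pi$ varies by a bounded factor on each cube, and $\pi(Q)\ge e^{-C\Lambda^2}$. Hence $\pi(Q)^{1-r}\le C$.

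Write $\langle\cdot\rangle$ for the Lebesgue average over $Q$. Put $G=\langle|\nabla u|^r\rangle^{1/r}$, which we may assume positive, and set

$$\omega=1+|u-\langle u\rangle|/G,\qquad\gamma=1+\tfrac1{2p}.$$

The Sobolev–Poincaré inequality gives $\langle\omega^{p/(p-1)}\rangle\le C$. Choose $\varphi$ with $\varphi'(u)=\omega^{-\gamma}$ and $\varphi(\langle u\rangle)=0$. Then $|\varphi|\le2pG$, and so

$$\pi(Q)\,\langle\omega^{-\gamma}|\nabla u|^2\rangle\le CG\|Lu\|_1 .$$

For large $\Lambda$, we have $\gamma r/(2-r)\le p/(p-1)$. Hölder's inequality then yields

$$G^2\le\langle\omega^{-\gamma}|\nabla u|^2\rangle\,\langle\omega^{\gamma r/(2-r)}\rangle^{(2-r)/r}\le CG\|Lu\|_1/\pi(Q).$$

It follows that $\int_Q|\nabla u|^rd\pi\le C\pi(Q)^{1-r}\|Lu\|_1^r\le C\|Lu\|_1^r$. Summing over the cubes proves (C.1).

### C.2 Semigroup and Duhamel estimates

For $1<r\le2$, a symmetric Markov semigroup extends to an analytic family of contractions on $L^r$, in a sector of half-angle at least $r-1$ (Stein, 1970, Chapter III). Cauchy's estimate gives $\|LP_t\|_{r\to r}\le C/((r-1)t)$. Combining this with (C.1), we obtain

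$$\|\nabla P_tu\|_r\le\Lambda^C\min(t^{-1/2},t^{-1})\|u\|_r,\qquad\int_0^T\|\nabla P_t\|_{r\to r}\,dt\le\mathcal A .$$

Let $h_t^i=d\nu_t^i/d\pi$, and let $r'$ be the conjugate exponent of $r$. The Girsanov density of a bounded drift has moments of every order, so $N_i:=\sup_{t\le T}\|h_t^i\|_{r'}$ is finite. For smooth $u$, Duhamel's formula reads

$$\int uh_t^i\,d\pi=\int u\,d\pi+\int_0^t\!\!\int(b_s^i\cdot\nabla P_{t-s}u)\,h_s^i\,d\pi\,ds .$$

By duality, $N_i\le1+N_i/2$, so $N_i\le2$. Subtracting the two formulas shows that $N:=\sup_{t\le T}\|h_t^1-h^2_t\|_{r'}$ satisfies

$$N\le2\mathcal A\|b^1-b^2\|_\infty+N/2 .$$

The $L^{r'}(\pi)$ norm dominates the $L^1(\pi)$ norm, and the lemma follows. ∎

## D Proof of the convergence guarantees

### D.1 The homogeneity defect

If $\sigma$ is bounded, then $\sigma_\infty=0$ and $\Xi(\sigma)\le\|\sigma\|_\infty^2$.

For GELU, SiLU, and softplus, $|\sigma-\sigma_\infty|\le C/(1+z^2)$. Assumption 2 gives $P(|u\cdot\bar X|\le t)\le Ct$ for unit vectors $u$. Hence $|H_q-H_q^\infty|\le C/(1+|v|)$ when $\|q\|_\infty\le1$. Since $|H_q^\infty|\le C|v|$, the defect is finite.

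Scaling gives $\Xi(\sigma_\ell)=\ell^2\,\Xi(\sigma)$.

### D.2 Proof of Theorem 2(a)

Fix $\mu$ with $\mathcal F_\tau(\mu)\le F_0$ and $\mathcal D(\mu)<\infty$, and put $q=q_\mu$. The entropy inequality gives $M_2(\mu)\le(4F_0+2p\tau\log2)/\lambda$, so $\|q\|_\infty\le Q$. Define

$$B=\frac{Q^2\ell^2\,\Xi(\sigma)}{2\lambda\tau},\qquad\Lambda=Se^B .$$

We must prove that $\mathcal D(\mu)\ge\Lambda^{-C}(\mathcal F_\tau(\mu)-\inf\mathcal F_\tau)$.

**The shear.** Put $a'=a+(H_q(v)-H^\infty_q(v))/\lambda$. Completing the square in $a$ gives

$$U_q(a,v)=U_q^\infty(a',v)+\frac{H_q^\infty(v)^2-H_q(v)^2}{2\lambda}.$$

The map $(a,v)\mapsto(a',v)$ preserves volume, is $S^C$-bi-Lipschitz, and moves the origin by at most $S^C$. In the new coordinates, $U_q/\tau$ differs by at most $B$ from the two-homogeneous function $W=U_q^\infty/\tau$.

Transport the function $h$ of Section 2.2 to these coordinates and normalize it. For some $\Lambda_1=\Lambda^C$, we obtain

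$$\int h^2e^{-W}=1,\qquad\int|\theta|^2h^2e^{-W}\le\Lambda_1,\qquad E:=\int|\nabla h|^2e^{-W}\le\Lambda_1\mathcal D(\mu).$$

We may also assume that $\Lambda_1$ bounds $|W|$ and its Lipschitz constant on the unit sphere. Let $u_0$ minimize $W$ on that sphere. We distinguish two cases, using a threshold $c_*=\Lambda^{-C}\le\lambda/(4\tau)$ chosen below.

**Low coercivity: $W(u_0)\le c_*$.** The minimum of $aH_q^\infty(v)$ on the sphere is then negative, so $|a|=|v|=1/\sqrt2$ at $u_0$. A bounded, compactly supported density makes $\nabla H_q^\infty$ Lipschitz on $\{|v|\ge\frac12\}$, with constant $CQ$; see condition (P4) of Wojtowytsch (2020). After enlarging $\Lambda_1$,

$$W(su_0+z)\le c_*s^2+\Lambda_1|z|^2\qquad(s\ge0,\ z\perp u_0).\tag{D.1}$$

For $|z|\le s/8$, this follows from Taylor's formula and homogeneity. Otherwise it follows from the quadratic growth of $W$.

Put $\delta=\Lambda_1^{-1/2}$ and $\rho=2\Lambda_1^{1/2}$. On the ray with direction $u$, let $\omega(t)=t^{p-1}e^{-t^2W(u)}$. We use

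$$h(t)^2\le2h(t')^2+2|t-t'|\,\Big|\int_t^{t'}h'^2\Big| .$$

If $W(u)\le0$, then $\omega$ is increasing. Multiply by $\omega(t)$, integrate over $t<\rho$, and average over $t'\in(\rho,9\rho)$. This gives

$$\int_0^\rho h^2\omega\le\tfrac14\int_0^\infty h^2\omega+18\rho^2\int_0^\infty h'^2\omega .$$

If $W(u)>0$, then $\omega(t)\le(2\rho/\delta)^{p-1}\omega(s)$ for $\delta/2\le s\le t\le\rho$. Averaging over $t'\in(\delta/2,\delta)$ gives

$$\int_0^\rho h^2\omega\le\Lambda^C\Big(\int_0^\delta h^2\omega+\int_0^\infty h'^2\omega\Big).$$

The ball $B_\rho$ has mass at least $\frac34$, and $|W|\le1$ on $B_\delta$. Integrating over directions, we find

$$\tfrac12\le\Lambda^C\Big(\int_{B_\delta}h^2+E\Big).\tag{D.2}$$

Let $L=c_*^{-1/2}$ and $\mathcal T=\{su_0+z:-\delta<s<L,\ z\perp u_0,\ |z|<\delta\}$. This convex set contains $B_\delta$. On it $W\le2$, by (D.1) for $s\ge0$ and by quadratic growth for $s<0$. The Poincaré inequality on convex sets gives

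$$\int_{B_\delta}h^2\le\frac{C\delta}L\int_{\mathcal T}h^2+CL^2\int_{\mathcal T}|\nabla h|^2\le\frac{C\delta}L+CL^2E .$$

Choose $L$ to be a sufficiently large power of $\Lambda$, which fixes $c_*$. Then (D.2) gives $E\ge\Lambda^{-C}$. The free-energy gap is at most $F_0$, so the PŁ inequality holds at $\mu$.

**Coercive regime: $W(u_0)>c_*$.** We use Lemma 15 of Anonymous (2026). It states that if $W$ is two-homogeneous, and on the unit sphere satisfies $0<\eta\le W\le C_0$ and $\mathrm{Lip}(W)\le L_0$, then the law proportional to $e^{-W}$ has log-Sobolev constant at least

$$c_p\,\eta^{p/2+3}\,C_0^{-p/2}\,(\eta+L_0)^{-2}.$$

Here this constant is at least $\Lambda^{-C}$. Bounded perturbation (Holley & Stroock, 1987) and the Lipschitz inverse shear give a log-Sobolev constant $\alpha\ge\Lambda^{-C}$ for $\nu\propto e^{-U_q/\tau}$. Convexity of the square loss now yields

$$\mathcal F_\tau(\mu)-\inf\mathcal F_\tau\le\tau\,\mathrm{KL}(\mu\|\nu)\le\frac{\mathcal D(\mu)}{2\tau\alpha}.\qquad∎$$

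### D.3 Proof of Theorem 1(a)

For $\tau\le1$, the Gaussian initialization has $\mathcal F_\tau(\mu_0)\le K^C$. Hence $M_2(\mu_t)\le K^C$ along the trajectory. Gaussians maximize entropy at a given second moment, so

$$\mathcal E(\mu_t)\le\mathcal F_\tau(\mu_t)+C\tau\log(K/\tau).$$

Near-minimizers of $\mathcal E$ also have second moment at most $K^C$. Convolving them with $\mathcal N(0,\tau I)$ and using (2.1) gives $\inf\mathcal F_\tau\le\mathcal E_*+K^C\sqrt\tau$. Therefore

$$\mathcal E(\mu_t)-\mathcal E_*\le K^C\big(e^{-\kappa_{F_0}t}+\sqrt\tau\big).$$

Take $\tau=K^{-C'}$ with $C'$ large. Since $\Xi(\sigma)=0$, Theorem 2(a) gives $\kappa_{F_0}\ge K^{-C''}$, and the claim follows. ∎

## E Lower bounds at fixed weight decay

Fix $\lambda>0$, and take $q,V$ from Proposition 1 with $\varepsilon=\varepsilon_0$. Let $\theta^*$ minimize $V$, and set

$$f^*=\Phi(\theta^*,\cdot),\qquad\bar U=\lambda(V-\min V).$$

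For the target $m=f^*-\lambda q$, expanding the square gives

$$\mathcal E(\mu)-\mathcal E_*=\int\bar U\,d\mu+\tfrac12\|f_\mu-f^*\|^2,\qquad\nabla U_{q_\mu}=\nabla\bar U+\nabla\Psi_{f_\mu-f^*}.\tag{E.1}$$

### E.1 Proof of Theorem 2(b)

Take $m_\ell=\ell^2f^*-\lambda q$, divide the parameters by $\ell$, and put $t=\tau/\ell^2$. Up to an additive constant that is bounded above, the free energy becomes $\ell^2\mathcal G$, where

$$\mathcal G(\mu)=\int\bar U\,d\mu+\frac{\ell^2}2\|f_\mu-f^*\|^2+t\int\log\frac{d\mu}{d\theta}\,d\mu$$

is written with the activation $\sigma$. The dissipation is also multiplied by $\ell^2$. It therefore suffices to find $\mu$ with bounded $\mathcal G(\mu)$, gap at least $c$, and dissipation at most $e^{-c/t}$.

Let $0\le\chi\le1$ be a smooth cutoff that equals one on $B(\theta^\circ,r_0/2)$ and vanishes outside $B(\theta^\circ,r_0)$. Choose $\eta>0$ so that, for $\|\delta\|\le\eta$, the potentials $\bar U_\delta=\bar U+\Psi_\delta$ are uniformly quadratically coercive and satisfy $\bar U_\delta\ge\bar U_\delta(\theta^\circ)+c$ on $\operatorname{supp}\nabla\chi$.

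Put $Z_1(\delta)=\int e^{-\bar U_\delta/t}$ and $Z_0(\delta)=\int\chi^2e^{-\bar U_\delta/t}$. For $x\in(0,1)$, define

$$J(\delta)=\frac{\|\delta\|^2}{2\ell^2}+\langle\delta,f^*\rangle+t(1-x)\log Z_1(\delta)+tx\log Z_0(\delta).$$

This continuous convex function attains its minimum on $\{\|\delta\|\le\eta\}$. As $t\to0$, uniformly on that ball,

$$t\log Z_1(\delta)\ge-\langle\delta,f^*\rangle-o(1),\qquad t\log Z_1(0)\le o(1),\qquad\Big|t\log\frac{Z_0(\delta)}{Z_0(0)}\Big|\le C\|\delta\| .$$

The first estimate follows by integrating over $B(\theta^*,t)$. Consequently,

$$J(\delta)-J(0)\ge\tfrac12\|\delta\|^2-Cx\|\delta\|-o(1).$$

Fix $x$ small. For small $t$, the minimizer $\delta$ is then interior, uniformly in $\ell$. The equation $\nabla J(\delta)=0$ says that $\delta=\ell^2(f_\mu-f^*)$, where

$$d\mu=h^2e^{-\bar U_\delta/t}d\theta,\qquad h^2=\frac{1-x}{Z_1}+\frac{x\chi^2}{Z_0}.$$

Thus $\bar U_\delta$ is the potential generated by $\mu$ itself. Since $|\nabla h|^2\le|\nabla\chi|^2/Z_0$, the dissipation is at most

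$$\frac{4t^2}{Z_0}\int|\nabla\chi|^2e^{-\bar U_\delta/t}\le e^{-c/t}.$$

The second moment of $\mu$ is bounded and its density is at most $e^{C/t}$, so $\mathcal G(\mu)\le C$. Moreover, $\mu$ gives mass at least $x$ to $B(\theta^\circ,r_0)$, so $\mathcal G(\mu)\ge x\lambda\varepsilon_0-o(1)$. The competitor $\mathcal N(\theta^*,tI)$ gives $\inf\mathcal G\le o(1)$. ∎

### E.2 Proof of Theorem 3

Use the target in (E.1), and put $g(t)=\mathcal E(\mu_t)-\mathcal E_*$. Suppose that $g(t)\le c_2/\log t$ for all large $t$. By (E.1), the second moment is then eventually bounded by $C$. The drift is $-\nabla\bar U-e_t$, with $|e_t|\le C\sqrt{g(t)}\,(1+|\theta|)$.

Let $y=a+H_q(v)$. Completing the square shows that $\bar U\ge\lambda y^2/2$. By (T4), we can choose a compactly supported cutoff $\chi\ge0$ that equals one near the minimizers of $V$ and is supported where $V$ is smooth. Put $\varphi=\chi y^2$.

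At each minimizer, $y=0$ and $\Delta\varphi=2|\nabla y|^2\ge2$. Outside any neighborhood of the minimizers, $\bar U$ is bounded away from zero. Hence

$$\Delta\varphi\ge1-C\bar U,\qquad\varphi+|\nabla\varphi|^2\le C\bar U .$$

Since $\bar U$ is smooth and nonnegative near $\operatorname{supp}\varphi$, we also have $|\nabla\bar U|^2\le C\bar U$ there. Itô's formula for $\varphi$ now gives, for large $n$,

$$\int_n^{n+1}\tau(t)\,dt\le C\sup_{[n,n+1]}g\le\frac{Cc_2}{\log n}.$$

Take $\eta_0$ as in Step 4 of Proposition 2, for the potential $\bar U$. If $c_2$ is small, (4.3) bounds the failure probability on $[n,n+1]$ by $Cn^{-2}$. Choose $n_1$ so that these probabilities sum to at most $\frac12$ over $n\ge n_1$, and so that $e_t$ is small enough for Lemma 2 when $t\ge n_1$.

By Girsanov's theorem, $\mu_{n_1}$ gives positive mass to $B(\theta^\circ,r_0/2)$. At least half of that mass stays in $B(\theta^\circ,r_0)$ forever. Since $\bar U\ge\lambda\varepsilon_0$ on this ball, (E.1) contradicts $g(t)\to0$. The choice of $c_2$ did not depend on the schedule or the initial law. ∎

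## F Bounded smooth neurons

Two of the lower bounds extend to the models of the classical log-Sobolev theory.

**Proposition 3.** *Let $\Phi:\mathbb R^p\to L^2(P)$, with $p\ge2$, be any $C^2$ neuron model with bounded first derivative and $\sup_{\theta,x}|\Phi(\theta,x)|<\infty$. Suppose that the functions $\Phi(\theta)-\Phi(0)$ span a space of dimension greater than $p(p+3)/2$. Then the conclusions of Theorem 1(b), and of Theorem 2(b) with $\ell=1$, hold for $\Phi$.*

*Proof.* The proofs of those statements use only (2.1) and a family of potentials satisfying (T1)–(T3). We construct such a family by the dimension count that Kuiper (1970) used for tight immersions.

There are $p(p+3)/2$ first and second partial derivatives of $\Phi$ at zero. Choose a nonzero $q$ in the stated span that is orthogonal to all of them. Then $q$ is bounded and $\Psi_q$ is not constant. Choose its sign so that $\inf\Psi_q<\Psi_q(0)$.

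The potentials $V_s=\frac12|\theta|^2+s\Psi_q$ satisfy (T1), and (T2) with $\theta^\circ=0$, uniformly for bounded $s$. The gap $V_s(0)-\min V_s$ is continuous, vanishes at $s=0$, and is positive for large $s$. This gives (T3). ∎
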